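# The Length–Power Trade-off of a Sync Word Sent by a Noisy Oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sync word of length $N$ and peak power $P$ starts in one of $A$ slots. For the AWGN channel, Sundaram, Jalihal and Ramaiyan expressed the condition for locating it through the energy $NP$ alone. We determine what replaces this rule when the carrier has Gaussian phase noise, in continuous time and without a bandwidth limit. For every phase noise that is a causal moving average of white noise, there is a sharp threshold $\log A=N\alpha(P)$. We then treat the standard power-law oscillators, whose frequency noise has scaling exponent $H$. At low power, $\alpha(P)$ has order $P^2$ for $-\frac12\le H<0$, order $P^2/\sqrt{\log(1/P)}$ for $H=0$, and order $P^{2/(1-H)}$ for $0<H<1$. It is positive at every power if and only if $H\le1$. For $H>1$ there is a power below which no sync word of any length can be located reliably. For random-walk frequency noise of diffusion coefficient $\kappa$, with any amount of white frequency noise and unit channel noise density, we prove that $\alpha(P)\sim P^4/(12\kappa)$ as $P\to0$.

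## I. Introduction

A receiver that is waiting for a sporadic frame must first find its sync word [1]. The word becomes more expensive as the number $A$ of possible starting slots grows. A sensor with little transmit power has one obvious remedy, which is to send a longer word. On the AWGN channel this remedy is free, because only the product of length and power matters [2], [3].

That conclusion assumes a carrier that stays coherent throughout the word. A weak transmitter needs a long word, and its oscillator wanders while the word is sent. The receiver must then follow a carrier that it has not yet detected. We ask how much length is needed to make up for low power, and whether any length is enough.

We show that the shortest word has length asymptotic to $(\log A)/\alpha(P)$, whenever a certain divergence rate $\alpha(P)$ is positive. For the power-law noises used to specify oscillators, we obtain the following behavior as $P\to0$. Throughout, the power is peak-limited and the bandwidth is unrestricted.

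| Dominant long-term frequency noise | $H$ | $\alpha(P)$ |
|---|---|---|
| none [2], [3] | | $P$ |
| white | $-1/2$ | $\asymp P^2$ |
| flicker | $0$ | $\asymp P^2/\sqrt{\log(1/P)}$ |
| random walk (alone or with white) | $1/2$ | $\sim P^4/(12\kappa)$ |
| flicker walk | $1$ | positive, but at most $e^{-c/P^2}$ |
| random run | $3/2$ | zero below a critical power |

The same function $\alpha(P)$ is the Shannon capacity of the channel.

### Related Literature

Chandar, Tchamkerten and Wornell [2] found the synchronization threshold of a discrete memoryless channel. Sundaram, Jalihal and Ramaiyan [3] let the channel vary with $A$, stated the AWGN threshold in terms of energy, and proposed studying the trade-off for wireless models. The energy cost of asynchronous communication over memoryless channels is found in [4].

For stationary Gaussian fading, the peak-limited wideband capacity is known. It is quadratic at low power when the fading spectrum is square-integrable [5], [6]. Our result for white frequency noise agrees with this classical behavior. For $H\ge0$ the carrier has no stationary spectrum, and that theory does not apply. Continuous-time Wiener phase noise at high power is studied in [7].

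The closest work concerns paths hidden in noise. Motivated by chirp detection, Arias-Castro, Candès, Helgason and Zeitouni [8] showed that the detection boundary for a mean shift along a one-dimensional random walk of length $n$ has order $n^{-1/4}$. They also found a positive boundary in high dimension and noted the link to directed polymers. This anticipates our exponent 4 and the possibility of a critical power. Agaskar and Lu [9] bound the divergence rate for walks on finite graphs, and Kim and Lamacraft [10] study the planted polymer by methods of physics. In those models the signal is a mean shift along a Markov path. Here the path enters through the phase of a single waveform and need not be Markov, and the converse must cover all sync words.

Our constant $1/12$ comes from the moment asymptotics of the stochastic heat equation, due to Das and Tsai [11] and Ghosal and Lin [12]. Nakashima [13] used the same equation to find the high-temperature free energy of a lattice polymer. Other borrowed ideas are credited where they are used.

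## II. System Set-up

Time is continuous and is divided into slots of unit length. A sync word of length $N$ is a measurable function $s:[0,N]\to\mathbb C$ with $|s|^2\le P$, extended by zero. It starts at a time $v$ that is uniform on $\{1,\dots,A\}$. The receiver observes

$$dY_t=s(t-v)\,e^{i\theta_{t-v}}\,dt+dW_t,\qquad 0\le t\le A+N. \tag{1}$$

Here $W$ is a circular complex Brownian motion with $\mathsf E|W_t|^2=t$. Thus $P$ corresponds to $P/2\sigma^2$ in [3]. The oscillator phase is

$$\theta_t=\int_0^t k(t-r)\cdot dB_r, \tag{2}$$

where $B$ is a standard Brownian motion in $\mathbb R^d$ and $k$ is a known, locally square-integrable kernel. The variables $v,B,W$ are independent. Given $B$ up to time $t$, we can write

$$\theta_{t+r}=\psi(r)+\tilde\theta_r, \tag{3}$$

where $\psi$ is known and $\tilde\theta$ is a fresh copy of $\theta$.

A *power-law oscillator* [14], [15] has

$$k(r)=\big(\sqrt{q_\nu}\;r^{H_\nu+1/2}\big)_{\nu=1}^d,\qquad q_\nu>0,\quad H_\nu\ge-\tfrac12 .$$

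Its exponent is $H=\max_\nu H_\nu$. If $H>0$, its frequency moves by about $t^H$ over a long time $t$.

We also let the transmitter choose uniformly among $M$ words. The decoder is correct if it returns both $v$ and the chosen word, so frame synchronization is the case $M=1$. A decoder is *sequential* if the decision $\hat v=t$ depends only on the output up to time $t+N$.

**Definition 1.** Let $\mathsf P_0$ be the law of $W$ on $[0,T]$, and let $\mathsf P_1$ be the law of the noisy tone $\sqrt P e^{i\theta_t}dt+dW_t$. Put $L_T=d\mathsf P_1/d\mathsf P_0$, $D(T)=\mathsf E_1\log L_T$, and

$$\alpha(P)=\inf_{T>0}D(T)/T.$$

Convexity of divergence gives $0\le D(T)\le PT$. If $\Lambda$ is the likelihood ratio of a bounded random signal $x$ in noise, and $x_1,\dots,x_n$ are independent copies of $x$, a Gaussian integration gives

$$\mathsf E_0\Lambda^n=\mathsf E\exp\Big(2\sum_{a<b}\mathrm{Re}\langle x_a,x_b\rangle\Big). \tag{4}$$

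Logarithms are natural. Unless stated otherwise, the positive constants $c,C$ depend only on the oscillator. They may change from line to line.

## III. Motivation

The following heuristic explains the exponents. An energy detector of bandwidth $b$, centered on a weak carrier, collects about $P^2/b$ nats of evidence per unit time. For $H>0$ the carrier leaves the band after a time $b^{1/H}$. Guessing where it went costs a constant number of nats. The net rate is therefore about

$$P^2b^{-1}-b^{-1/H}.$$

If $H<1$, a wide enough band makes this positive, and the best band gives $P^{2/(1-H)}$. If $H>1$, widening the band reduces the evidence faster than the cost.

The heuristic does not show that other words and receivers fail. It also does not decide the case $H=1$ or give constants. Section IV reduces synchronization to the computation of $\alpha(P)$. Section V establishes the exponents, and Section VI finds the constant for random-walk frequency noise.

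## IV. A General Framework for Synchronization with Phase Noise

**Theorem 1.** *Fix a kernel $k$ in (2), a power $P$ and $\epsilon>0$, and let $N\to\infty$.*

*(a) If $\log(MA)\le N(\alpha(P)-\epsilon)$, there are words and a sequential decoder whose error probability tends to $0$. The words take the values $\pm\sqrt P$ on $m$ equal chips per slot, with $m$ independent of $N,M,A$.*

*(b) If $\log(MA)\ge N(\alpha(P)+\epsilon)$, the error probability tends to $1$ for all words and all decoders.*

**Remarks.**

1. An ideal oscillator has $k=0$ and $\alpha(P)=P$. This is the energy rule of [3].
2. Taking $A=1$ shows that $\alpha(P)$ is the peak-limited, infinite-bandwidth capacity.

**Lemma 1.** *Under $\mathsf P_1$, $N^{-1}\log L_N\to\alpha(P)$ in $L^1$.*

*Proof.* Split $[0,N]$ into blocks of lengths $T_j$. On block $j$, multiply the observation by $e^{-i\psi}$, with $\psi$ as in (3). Let $\Lambda_j$ be the value of $L_{T_j}$ on the result. Given the past of $(B,W)$, the rotated block has law $\mathsf P_1$. Hence the $\Lambda_j$ are independent, with $\mathsf E\log\Lambda_j=D(T_j)$ and $\mathsf E\Lambda_j^{-1}=1$.

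Phase rotation preserves $\mathsf P_0$. Given the past, weighting by $\Lambda_j^{-1}$ therefore turns block $j$ into pure noise. Applying this from the last block to the first gives $\mathsf E[g(Y)/\prod_j\Lambda_j]=\mathsf E_0g$ for all $g\ge0$. With $g=L_N$,

$$\log L_N=\sum_j\log\Lambda_j+\Delta,\qquad \mathsf Ee^{\Delta}=1. \tag{5}$$

In particular $\mathsf E\Delta\le0$ and $\mathsf E\Delta^+\le1$. So $D$ is subadditive, and $D(N)/N\to\alpha$ by Fekete's lemma.

Now take blocks of length $T$, with one shorter block at the end. The law of large numbers gives

$$\limsup_{N}\mathsf E\big(N^{-1}\log L_N-\alpha\big)^+\le D(T)/T-\alpha .$$

The right side can be made arbitrarily small. Since the means converge to $\alpha$, convergence in $L^1$ follows. ∎

*Proof of Theorem 1.*

*Codeword:* Draw the signs of all chips of all words independently and uniformly.

*Decoder:* At time $t+N$, for each word, multiply the last $N$ slots by the signs of that word and evaluate $L_N$. Stop at the first time and word for which $\log L_N>\gamma$.

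*Error event:* An error requires that the true pair of time and word fails the test, or that another pair with $t\le v$ passes it. The first event has probability $\mathsf P_1(\log L_N\le\gamma)$.

*Performance evaluation:* Consider a wrong pair. After multiplication, the chips that overlap the transmission carry independent uniform signs. This also holds for a shift of the true word, since each successive product contains a new sign. The noise is white and independent of these signs.

Let $\Lambda$ be the likelihood ratio of this window, averaged over the words. Given the phases, the exponent in (4) is a sum of at most $mN$ independent centered terms, each bounded by $n^2P/m$. Hoeffding's lemma gives $\mathsf E_0\Lambda^n\le\exp(NP^2n^4/2m)$. Also $\mathsf P_0(\log L_N>\gamma)\le e^{-\gamma}$. By Hölder's inequality and a union bound, some choice of words has

$$\mathsf P(\text{error})\le\mathsf P_1(\log L_N\le\gamma)+MA\exp\Big(-\gamma\big(1-\tfrac1n\big)+\frac{NP^2n^3}{2m}\Big). \tag{6}$$

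Take $\gamma=N(\alpha-\epsilon/2)$, then $n$ large, then $m$ large. Lemma 1 gives (a).

*Converse:* Fix a decoder, a starting time and a word $s$. Let $\delta$ be the probability that the decoder returns this pair on pure noise. From an observation $Y'$ on $[0,N]$ and independent noise $W'$, form

$$\frac{s}{\sqrt P}\,dY'+\sqrt{1-|s|^2/P}\;dW'. \tag{7}$$

Place it at the starting time and fill the remaining time with noise. Under $\mathsf P_1$ this reproduces (1), and under $\mathsf P_0$ it is pure noise.

The decoder thus defines a test of size $\delta$ whose power is the conditional probability of correct decoding. That power is at most $\mathsf P_1(\log L_N>\gamma)+e^\gamma\delta$, and at most $(\delta\,\mathsf E_0L_N^2)^{1/2}$. The $MA$ values of $\delta$ sum to at most one, so

$$\mathsf P(\text{correct})\le\min\Big\{\mathsf P_1(\log L_N>\gamma)+\frac{e^\gamma}{MA},\ \Big(\frac{\mathsf E_0L_N^2}{MA}\Big)^{1/2}\Big\}. \tag{8}$$

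Taking $\gamma=N(\alpha+\epsilon/2)$ gives (b). ∎

**Remarks.**

1. The construction (7) and data processing show that $\alpha(P)$ is nondecreasing.
2. Theorem 1 holds with the same $\alpha$ if independent, bounded random offsets $\vartheta_0+\vartheta_1t$ of known law are added to the phase. Absorbing them into $\psi$ preserves (5). The mean log-likelihood ratio falls by $I(\vartheta;Y)\le I(\vartheta;Y|B)=O(\log N)$. Indeed, rounding $\vartheta$ to multiples of $N^{-2}$ costs $O(\log N)$ nats and leaves a signal error of bounded energy.

The next two lemmas bound $\alpha$ from above and below.

**Lemma 2.** *Let $R(T)=\int_0^T\!\int_0^T e^{-\mathrm{Var}(\theta_r-\theta_{r'})}\,dr\,dr'$. If $P^2R(T)\le1/25$, then $\mathsf E_0L_T^2\le2$ and $\alpha(P)\le(\log2)/T$.*

*Proof.* Let $\phi$ be the difference of two independent copies of $\theta$. By (4),

$$\mathsf E_0L_T^2=\mathsf Ee^{2PF},\qquad F=\int_0^T\cos\phi_r\,dr. \tag{9}$$

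Consider the continuous martingale $F_t=\mathsf E[F|\mathcal F_t]$ in the filtration of the driving Brownian motions. In (3), the known part $\psi$ contributes only factors of modulus one. Hence, with $R=R(T)$,

$$\mathsf E\big[\langle F\rangle_T-\langle F\rangle_t\,\big|\,\mathcal F_t\big]=\mathrm{Var}(F|\mathcal F_t)\le\mathsf E\Big[\Big|\int_t^Te^{i\phi_r}dr\Big|^2\,\Big|\,\mathcal F_t\Big]\le R .$$

Likewise $F_0\le\sqrt R$. By the energy inequality [16], the displayed bound implies $\mathsf E\langle F\rangle_T^n\le n!R^n$ for every $n$. Cauchy–Schwarz and the exponential supermartingale now give

$$\mathsf Ee^{2PF}\le e^{2PF_0}\big(\mathsf Ee^{8P^2\langle F\rangle_T}\big)^{1/2}\le e^{2P\sqrt R}(1-8P^2R)^{-1/2}<2 .$$

Finally, $D(T)\le\log\mathsf E_0L_T^2$ by Jensen's inequality. ∎

For a phase process $\chi$ on an interval, let $D[\chi]$ be the divergence of $\sqrt Pe^{i\chi}dt+dW$ from pure noise. Since pure noise is a product measure, $D[\chi]$ is at least the sum of the divergences over disjoint subintervals, or over orthonormal coordinates.

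**Lemma 3.** *Let $(U,B)$ be independent of $W$, and let $\hat\theta$ be a phase process determined by $U$. Split $[0,nh]$ into $n$ blocks of length $h$, and let $\chi^j$ be the restriction of $\theta-\hat\theta$ to block $j$. Then*

$$D(nh)\ge\sum_jD[\chi^j]-I(U;B).$$

*Proof.* $D(nh)$ equals the conditional divergence given $U$ minus $I(U;Y)$, and $I(U;Y)\le I(U;B)$. The conditional divergence is at least the sum of its values on the blocks. Multiplying by $e^{-i\hat\theta}$ preserves each value. Dropping the conditioning can then only decrease it, by convexity. ∎

We also need two facts about a single slot. Define the spectrum of slot $n$ by

$$p_{n,l}=\Big|\int_n^{n+1}e^{i\chi_r-2\pi ilr}dr\Big|^2,\qquad\text{so that}\quad \sum_{l\in\mathbb Z}p_{n,l}=1 .$$

**Lemma 4.** *Let $\chi$ be a phase process on $[n,n+1]$.*

*(a) Let $P\le1$. If the coefficients of $e^{i\chi}$ in an orthonormal basis have mean squares $\lambda_l$, then $D[\chi]\ge\frac{P^2}4\sum_l\lambda_l^2$. For Gaussian $\chi$, it follows that $D[\chi]\ge\frac{P^2}4\iint e^{-\mathrm{Var}(\chi_r-\chi_{r'})}dr\,dr'$.*

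*(b) For every integer $l_0$ and every $K\ge1$,*

$$\sum_{|l-l_0|\ge K}p_{n,l}\le\frac4K+K\int_0^{1/K}\!\!\int_n^{n+1-\delta}(\chi_{r+\delta}-\chi_r-2\pi l_0\delta)^2\,dr\,d\delta .$$

*Proof.* (a) Output coordinate $l$ has mean square $1+P\lambda_l$. By the Gaussian maximum-entropy bound, its divergence is at least $P\lambda_l-\log(1+P\lambda_l)\ge P^2\lambda_l^2/4$. For the second claim, use an eigenbasis of the kernel $\mathsf Ee^{i(\chi_r-\chi_{r'})}$.

(b) By Parseval's identity, the squared distance between $e^{i\chi_r-2\pi il_0r}$ and its cyclic shift by $\delta$ is $\sum_lp_{n,l}|e^{2\pi i(l-l_0)\delta}-1|^2$. This distance is at most $4\delta$ plus the inner integral. Average over $\delta\in[0,1/K]$. Each weight with $|l-l_0|\ge K$ has average at least one. ∎

## V. Trade-off for Power-Law Oscillators

**Theorem 2.** *For a power-law oscillator with exponent $H$, $\alpha(P)/P\to1$ as $P\to\infty$. At low power the following hold.*

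*(a) If $H<1$, then $c\,g(P)\le\alpha(P)\le C\,g(P)$ for all small $P$, where*

$$g(P)=\begin{cases}P^2,&-\frac12\le H<0,\\ P^2/\sqrt{\log(1/P)},&H=0,\\ P^{2/(1-H)},&0<H<1.\end{cases}$$

*(b) If $H=1$, then $e^{-C/P^8}\le\alpha(P)\le e^{-c/P^2}$ for all small $P$.*

*(c) If $H>1$, there are $0<P_0\le P_c<\infty$ such that $\alpha(P)=0$ for $P<P_c$ and $\alpha(P)>0$ for $P>P_c$. For $P\le P_0$, every sync word of every length, with every decoder, satisfies*

$$\mathsf P(\hat v=v)\le\sqrt{2/A}.$$

**Remarks.**

1. Length can make up for arbitrarily low power if and only if $H\le1$.
2. The bound in (c) holds even as the energy of the word tends to infinity. It applies to the three-state clock model of [15], which has $H=3/2$ when the drift noise is nonzero.

*Proof.* For $h\ge1$, put $b(h)^2=\int_1^{2h}x^{2H-1}dx$. Then $b(h)$ has order $1$, $\sqrt{\log 2h}$ or $h^H$ according as $H<0$, $H=0$ or $H>0$. If $H<1$ and $h\sim\lambda/g(P)$ with $\lambda>0$ fixed, then

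$$P^2h/b(h)\to c_H\,\lambda^{1-\max(H,0)}\qquad(P\to0), \tag{10}$$

where $c_H>0$.

*Upper bounds:* The component with exponent $H$ gives $\mathrm{Var}(\theta_{r+\delta}-\theta_r)\ge c\delta^{2H+2}$. If $H\ge0$, $r\ge4$ and $\delta\le\sqrt r$, it also gives

$$\mathrm{Var}(\theta_{r+\delta}-\theta_r)\ge c\int_{\sqrt r}^r\big((x+\delta)^{H+1/2}-x^{H+1/2}\big)^2dx\ge c\,\delta^2b(r)^2 .$$

Integrating over $\delta$, for every $H$ and $T\ge4$,

$$R(T)\le C+C\int_4^T\frac{dr}{b(r)} .$$

Thus $R(T)\le CT/b(T)$ for $H<1$, $R(T)\le C\log T$ for $H=1$, and $R(\infty)<\infty$ for $H>1$.

Lemma 2, with $T=\lambda/g(P)$ and $\lambda$ small, gives the upper bound in (a). With $T=e^{c/P^2}$ it gives the upper bound in (b). For $H>1$, put $P_0=1/(5\sqrt{R(\infty)})$. If $P\le P_0$, then $\mathsf E_0L_N^2\le2$ for all $N$. Hence $\alpha(P)=0$, and (8) gives the last claim of (c).

*Tracking the phase:* Fix an integer $J\ge2$ with $J>H+1$. For a block length $h>0$, put $\sigma^2=\sum_\nu h^{2H_\nu+2}$ and

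$$U_j=\theta_{jh}+\sigma G_j,\qquad 2-J\le j\le n .$$

The $G_j$ are independent standard normal variables, and $\theta$ and $k$ are zero at negative times.

The $J$-th difference of $k$ with step $h$ has squared $L^2$ norm at most $C\sigma^2$, because $J>H+1$. So the $J$-th differences of $U$, padded with zeros on the left, have variance at most $C\sigma^2$. Differencing is a triangular map with determinant one. The Gaussian maximum-entropy bound therefore gives $I(U;B)\le C(n+J)$.

Shift time so that a given block is $[0,h]$. Let $\Pi$ denote polynomial interpolation at the $J$ nodes $(2-J)h,\dots,0,h$. On this block set $\hat\theta=\Pi U$ and $\chi=\theta-\hat\theta$. Lemmas 1 and 3 give

$$h\,\alpha(P)\ge\inf_{\text{blocks}}D[\chi]-C. \tag{11}$$

*The residual phase:* Write $\theta=\theta^{\rm new}+\theta^{\rm old}$, where the two parts are driven by $B$ after and before time $-Jh$. Then $\chi=\theta^{\rm new}+\zeta$, where

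$$\zeta=(\theta^{\rm old}-\Pi\theta^{\rm old})-\Pi\theta^{\rm new}-\sigma\Pi G .$$

On $[(2-J)h,h]$, the $J$-th derivative of $\theta^{\rm old}$ has variance at most $C\sigma^2h^{-2J}$, and $\theta^{\rm new}$ has variance at most $C\sigma^2$. Taylor's formula gives, uniformly over the blocks,

$$\mathrm{Var}\,\zeta^{(j)}(r)\le C\sigma^2h^{-2j},\qquad j=0,1,2. \tag{12}$$

For $\eta>-1$ and $0<\delta\le h$, splitting the integral at $x=\delta$ shows that

$$\int_{-\delta}^{(J+1)h}\big((x+\delta)_+^{\eta+1/2}-x_+^{\eta+1/2}\big)^2dx\le C\delta^2\int_\delta^{2h}x^{2\eta-1}dx , \tag{13}$$

where $x_+^a$ means $0$ for $x\le0$. With $\eta=H_\nu$, this bounds the increments of the components of $\theta^{\rm new}$. Hence

$$\mathrm{Var}(\chi_{r+\delta}-\chi_r)\le C\big(\delta+\delta^2b(h)^2\big),\qquad \delta\le1\le h. \tag{14}$$

*High power:* The divergence from white noise is at least the energy of the mean signal. Since $\mathrm{Var}\,\chi_r\le C\sigma^2$, we get $D[\chi]\ge Ph\,e^{-C\sigma^2}$. Let $P\to\infty$ and then $h\to0$ in (11). This gives $\alpha(P)/P\to1$. Together with monotonicity, it completes (c).

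*Lower bound for $H<1$:* Take $h$ to be an integer. Lemma 4(a) and (14) give a divergence of at least $cP^2/b(h)$ in each slot. So $D[\chi]\ge cP^2h/b(h)$. Choose $h\sim\lambda/g(P)$ with $\lambda$ large. Then (10) and (11) give $\alpha(P)\ge1/h$, which completes (a).

*Lower bound for $H=1$:* Single slots now give only $D[\chi]\ge cP^2$. We use pairs of slots, in the spirit of Lacoin's argument for the marginal polymer [17].

Let $P\le1$ and let $h$ be a large integer, so that $\sigma\asymp h^2$. For a cell $z=(n,l)$ of the block, let $Y_z$ be the $l$-th Fourier coefficient of the observation in slot $n$. Let $\hat p_z$ be the conditional mean of $p_z$ given the observation in the earlier slots of the block. The chain rule and Lemma 4(a) give

$$D[\chi]\ge\frac{P^2}4\sum_z\mathsf E\hat p_z^2 .$$

Since $\Pi$ reproduces linear functions, Cauchy–Schwarz shows that the increments of $\sigma\Pi G$ over a time $\delta$ have variance at least $c\sigma^2\delta^2/h^2\ge c\delta^2h^2$. Hence $\mathsf Ep_z\le\iint e^{-\mathrm{Var}(\chi_r-\chi_{r'})/2}\,dr\,dr'\le C/h$.

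Fix $z$. For cells $z'$ in earlier slots, put $\mu_{z'}=\mathsf E[p_zp_{z'}]$, and let

$$X=\sum_{z'}\mu_{z'}\big(|Y_{z'}|^2-1\big).$$

Given $\chi$, the variables $|Y_{z'}|^2-1$ are independent, with mean $Pp_{z'}$ and variance $1+2Pp_{z'}\le3$. Therefore $\mathsf E[\hat p_zX]=\mathsf E[p_zX]=P\|\mu\|_2^2$. Since $\sum_{z'}p_{z'}\le h$,

$$\mathsf EX^2\le3\|\mu\|_2^2+P^2h\sum_{z'}\mu_{z'}^2\,\mathsf Ep_{z'}\le C\|\mu\|_2^2 .$$

Cauchy–Schwarz gives $\mathsf E\hat p_z^2\ge cP^2\|\mu\|_2^2$, so

$$D[\chi]\ge cP^4\sum_{n'<n}\ \sum_{l,l'}\big(\mathsf E[p_{n,l}\,p_{n',l'}]\big)^2. \tag{15}$$

Let $\omega$ be the derivative of the sum of $\zeta$ and the components of $\theta^{\rm new}$ with $H_\nu>0$. By (12), and by (13) with $\eta=H_\nu-1$,

$$\mathrm{Var}\,\omega_r\le Ch^2,\qquad \mathrm{Var}(\omega_r-\omega_{r'})\le C(1+|r-r'|)^2\log h .$$

The remaining components have increments of variance at most $C\delta\log h$ for $\delta\le1$. Apply Lemma 4(b) with $K=\sqrt h$ and $l_0$ the integer nearest to $\omega_n/2\pi$. The expected mass of $p_{n,\cdot}$ at distance at least $\sqrt h$ from $l_0$ is at most $C(\log h)/\sqrt h$.

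Now let $n-n'\ge\sqrt h$. By Chebyshev's inequality, the probability distribution $\mathsf E[p_{n,l}\,p_{n',l'}]$ on $\mathbb Z^2$ gives mass at least $1/2$ to the set

$$|l|\le Ch,\qquad |l-l'|\le C(n-n')\sqrt{\log h}.$$

The inner sum in (15) is therefore at least $c/\big(h(n-n')\sqrt{\log h}\big)$. Summing over pairs with $\sqrt h\le n-n'\le h/2$ gives $D[\chi]\ge cP^4\sqrt{\log h}$. Take $\log h$ to be a large multiple of $P^{-8}$. Then (11) gives $\alpha(P)\ge1/h$, which completes (b). ∎

## VI. Exact Trade-off for Random-Walk Frequency Noise

In this section the oscillator follows the two-state clock model [15]:

$$\theta_t=\sqrt{q_1}\,B^1_t+2\pi\int_0^tf_r\,dr,\qquad f_t=\sqrt\kappa\,B^2_t, \tag{16}$$

with $q_1\ge0$ and $\kappa>0$ fixed.

**Theorem 3.** *For the oscillator (16),*

$$\lim_{P\to0}\frac{\alpha(P)}{P^4}=\frac1{12\kappa}.$$

As in [3], the power and the length may also vary together with $A$.

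**Corollary 1.** *For the oscillator (16), let $M=1$, $0<\epsilon<1$, and $P_A\to0$ as $A\to\infty$.*

*(a) If $N_AP_A^4\ge(1+\epsilon)\,12\kappa\log A$, some sync words and sequential decoders have $\mathsf P(\hat v\ne v)\to0$.*

*(b) If $N_AP_A^4\le(1-\epsilon)\,12\kappa\log A$, all sync words and decoders have $\mathsf P(\hat v\ne v)\to1$.*

**Remarks.**

1. At low power, halving $P$ multiplies the required length by 16 and the product $NP$ by 8.
2. The white frequency noise $q_1$ does not affect the limit.

We use the time unit $\tau=\kappa/P^4$ and the frequency unit $\beta=\kappa/P^2$. They satisfy $\beta^2=\kappa\tau$ and $\beta=P^2\tau$. In particular, $f_{\tau r}/\beta$ is a standard Brownian motion in $r$.

### A. The Limit Model

Under $\mathsf Q_0$, let $\xi$ be white noise on $[0,t]\times\mathbb R$. Under $\mathsf Q_1$, add $\int_0^t\varphi(r,S_r)\,dr$ to each $\xi(\varphi)$, where $S$ is an independent standard Brownian motion started at $0$. The test functions $\varphi$ are continuous with compact support.

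Let $\mathcal D(t)$ be the divergence of $\mathsf Q_1$ from $\mathsf Q_0$, and let $\mathcal D^*(t)$ be its value when $S_0$ is standard normal. Let $V$ be the difference of two independent copies of $S$, and let $\ell^y$ be the occupation density of $V$ at $y$ over $[0,t]$.

**Lemma 5.** *The density $Z_t=d\mathsf Q_1/d\mathsf Q_0$ exists, and $\mathsf E_0Z_t^2=\mathsf Ee^{\ell^0}<\infty$. Moreover, $\mathcal D(t)/t\to1/12$ as $t\to\infty$, and $\mathcal D^*(t)\ge\mathcal D(t+1)-C$.*

*Proof.* Let $\varrho_n$ be the joint density of $(S_{r_1},\dots,S_{r_n})$, and put

$$Z_t=\sum_{n\ge0}\int_{0<r_1<\dots<r_n<t}\int_{\mathbb R^n}\varrho_n\;\xi(dr_1dx_1)\cdots\xi(dr_ndx_n).$$

This is the continuum polymer partition function [18]. Its second moment is $\sum_n\int\varrho_n^2=\sum_n\mathsf E(\ell^0)^n/n!$, which is finite because $\ell^0$ has Gaussian tails. Its inner product with $\exp(\xi(\varphi)-\|\varphi\|^2/2)$ is $\mathsf E\exp\int_0^t\varphi(r,S_r)dr$. This is the $\mathsf Q_1$-mean of that exponential, so $Z_t$ is the density.

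By time reversal, $Z_t$ has the law of $\mathcal Z(t,0)$, where $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\xi$ and $\mathcal Z(0,\cdot)=1$. Ghosal and Lin [12, Corollary 1.4] prove that

$$\lim_{t\to\infty}t^{-1}\log\mathsf E\,\mathcal Z(t,0)^p=\frac{p^3-p}{24}\qquad\text{for every }p>0 .$$

The functions on the left are convex in $p$, so their derivatives at $p=1$ converge to $1/12$. These derivatives are $\mathcal D(t)/t$.

For the last claim, split the observation on $[0,t+1]$ at time $1$. By the chain rule, $\mathcal D(t+1)-\mathcal D^*(t)$ is the conditional divergence of the first part given the second. The parts are independent given $S_1$. By convexity, the difference is at most the conditional divergence of the first part given $S_1$.

Apply the same series to a Brownian bridge. Jensen's inequality bounds this conditional divergence by $\log\mathsf Ee^{\ell}$, where $\ell$ is the occupation density at zero of the difference of two independent bridges. The law of $\ell$ does not depend on $S_1$ and has Gaussian tails. ∎

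### B. Convergence to the Limit Model

Fix $t$ and put $T=t\tau$. In this subsection, constants may depend on $t$ and on the test functions. Let $Y_{n,l}=\int_n^{n+1}e^{-2\pi ilr}dY_r$, and define the rescaled spectrogram

$$\xi_P(\varphi)=\frac1{P\tau}\sum_{0\le n\le T-1}\ \sum_l\varphi\Big(\frac n\tau,\frac l\beta\Big)\big(|Y_{n,l}|^2-1\big).$$

**Lemma 6.** *As $P\to0$, the finite-dimensional laws of $\xi_P$ converge to $\mathsf Q_0$ under $\mathsf P_0$, and to $\mathsf Q_1$ under $\mathsf P_1$. The latter also holds when $f_0/\beta$ and $S_0$ are standard normal and independent of the later increments.*

*Proof.* By linearity, one test function is enough. Expand $|Y_{n,l}|^2-1$ into a noise term, a cross term and the signal term $Pp_{n,l}$.

The noise terms are i.i.d. with mean zero and variance one, and they are independent of $\theta$. Their weights tend to zero uniformly. The squared weights sum to $(\tau\beta/P^2\tau^2)\|\varphi\|^2+o(1)=\|\varphi\|^2+o(1)$. The central limit theorem gives the white noise.

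The cross terms contribute mean zero and variance $O(PT/P^2\tau^2)=o(1)$.

For the signal terms, apply Lemma 4(b) with $K=\sqrt\beta$ and $l_0$ the integer nearest to $f_n$. The integrand there has mean at most $C\delta$, so the expected tail mass is $O(\beta^{-1/2})$. By uniform continuity, the signal terms contribute $\tau^{-1}\sum_n\varphi(n/\tau,f_n/\beta)$, up to an error that tends to zero in mean. This is a Riemann sum for $\int_0^t\varphi(r,S_r)dr$. ∎

The spectrogram discards phase information. The next lemma will show that nothing is lost in the limit. Its proof uses the corrector method of [19].

**Lemma 7.** *As $P\to0$, $\mathsf E_0L_T^2\to\mathsf Ee^{\ell^0}$.*

*Proof.* Put $q=4\pi^2\kappa$. The phase difference in (9) satisfies

$$d\phi=u\,dr+\sqrt{2q_1}\,d\tilde B^1,\qquad du=\sqrt{2q}\,d\tilde B^2,\qquad u_{\tau r}=2\pi\beta V_r ,$$

with independent standard Brownian motions $\tilde B^1,\tilde B^2$. For integrable $w\ge0$, the occupation formula gives

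$$2P^2\int_0^Tw(u_r)\,dr=\frac1\pi\int w(x)\,\ell^{x/(2\pi\beta)}dx\ \longrightarrow\ \frac{\ell^0}\pi\int w . \tag{17}$$

Every exponential moment of the left side is bounded uniformly in $P$. This follows from Jensen's inequality, since each $\ell^y$ is stochastically dominated by $\ell^0$.

*Corrector:* Define

$$a(u)=\int_0^\infty e^{iur-\Phi(r)}dr,\qquad \Phi(r)=q_1r+qr^3/3 .$$

Then $(iu-q_1)a+qa''=-1$, because the left side is the integral of $\partial_re^{iur-\Phi(r)}$. The functions $a$ and $a'$ are bounded. Two integrations by parts give $a'(u)=O(u^{-2})$, so $a'$ is integrable.

Itô's formula for $e^{i\phi}a(u)$ gives $2PF=X+O(P)$, with a deterministic bound on the error, where

$$X=2P\,\mathrm{Re}\int_0^Te^{i\phi}\big(i\sqrt{2q_1}\,a(u)\,d\tilde B^1+\sqrt{2q}\,a'(u)\,d\tilde B^2\big).$$

*Quadratic variation:* Put $\rho=q_1|a|^2+q|a'|^2$ and $\tilde\rho=q(a')^2-q_1a^2$. Then $|\tilde\rho|\le\rho$ and

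$$\tfrac12\langle X\rangle=2P^2\int_0^T\rho(u_r)\,dr+2P^2\,\mathrm{Re}\int_0^Te^{2i\phi_r}\tilde\rho(u_r)\,dr. \tag{18}$$

By Plancherel's theorem,

$$\int\rho=2\pi\int_0^\infty\Phi'e^{-2\Phi}\,dr=\pi .$$

So the first term of (18) tends to $\ell^0$, whatever the value of $q_1$.

The function $\tilde\rho$ is the Fourier transform of an integrable function. For every real $\lambda$, the variable $2\phi_{s+r}+\lambda u_{s+r}$ is Gaussian given $\mathcal F_s$, with variance at least $2q\int_0^r(\lambda+2y)^2dy\ge2qr^3/3$. Hence

$$\big|\mathsf E\big[e^{2i\phi_{s+r}}\tilde\rho(u_{s+r})\,\big|\,\mathcal F_s\big]\big|\le Ce^{-qr^3/3}.$$

The second term of (18) therefore has mean square at most $CP^4\,\mathsf E\int_0^T\rho(u_r)dr=O(P^2)$.

By (17), $\langle X\rangle$ has uniformly bounded exponential moments. Thus $e^{\langle X\rangle/2}-e^{\ell^0}\to0$ in $L^2$, and $\mathcal E=\exp(X-\frac12\langle X\rangle)$ is bounded in $L^2$. It follows that

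$$\mathsf Ee^{2PF}=\mathsf E[\mathcal Ee^{\ell^0}]+o(1).$$

*Asymptotic independence:* For a bounded deterministic function $y$, let $\mathcal N=\exp\big(\int_0^ty\,dV-\int_0^ty^2dr\big)$. Let $\Gamma$ be the covariation of $X$ and $\int y\,dV$. Then $\mathcal E\mathcal Ne^{-\Gamma}$ is a stochastic exponential with bounded integrands, so it has mean one. Also

$$|\Gamma|\le C\frac P\beta\int_0^T|a'(u_r)|\,dr\le CP\cdot P^2\int_0^T|a'(u_r)|\,dr .$$

By (17), $e^{-\Gamma}\to1$ in every $L^p$ with $p<\infty$. Hence $\mathsf E[\mathcal E\mathcal N]\to1=\mathsf E\mathcal N$.

The law of $V$ does not depend on $P$, and the variables $\mathcal N$ span a dense subspace of the square-integrable functions of $V$. Since $\mathcal E$ is bounded in $L^2$, we conclude that $\mathsf E[\mathcal Ee^{\ell^0}]\to\mathsf Ee^{\ell^0}$. ∎

### C. The Threshold

*Proof of Theorem 3.*

*Upper bound:* We identify the limit of $L_T$ by matching second moments, as in small subgraph conditioning [20]. Let $\Psi$ be a bounded continuous function of finitely many values $\xi(\varphi)$. By Lemma 6,

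$$\mathsf E_0[L_T\Psi(\xi_P)]=\mathsf E_1\Psi(\xi_P)\to\mathsf E_0[Z_t\Psi(\xi)].$$

Expanding the square and using Lemmas 5–7,

$$\mathsf E_0\big(L_T-\Psi(\xi_P)\big)^2\to\mathsf E_0\big(Z_t-\Psi(\xi)\big)^2 .$$

The right side can be made arbitrarily small. Hence $L_T\to Z_t$ in law under pure noise. The second moments are bounded, so

$$D(t\tau)=\mathsf E_0[L_T\log L_T]\to\mathcal D(t). \tag{19}$$

Thus $\limsup_{P\to0}\tau\alpha(P)\le\mathcal D(t)/t$ for every $t$.

*Lower bound:* Apply Lemma 3 with blocks of length $T$ and $U_j=f_{jT}+\beta G_j$ for $0\le j<n$, where the $G_j$ are independent standard normal variables. Successive differences of $U$ have variance $(t+2)\beta^2$. So $I(U;B)\le\frac n2\log(t+2)$.

On block $j$, take $\hat\theta_{jT+r}=2\pi U_jr$. Up to a constant phase, the residual is a copy of (16) with initial frequency $-\beta G_j$. A constant phase does not change the law of $\xi_P$.

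The Donsker–Varadhan formula gives $D[\chi^j]\ge\mathsf E\Psi(\xi_P)-\log\mathsf E_0e^{\Psi(\xi_P)}$, where the first mean is taken with the residual signal present. The right side does not depend on $j$. Let $n\to\infty$, then let $P\to0$ using Lemma 6, and then take the supremum over $\Psi$. This gives

$$\liminf_{P\to0}\tau\alpha(P)\ge\frac{\mathcal D^*(t)-\frac12\log(t+2)}{t}.$$

By Lemma 5, letting $t\to\infty$ in the two bounds gives $\tau\alpha(P)\to1/12$. ∎

*Proof of Corollary 1.* Suppose that $P\to0$ and $N/\tau\to\infty$. Use (5) with blocks of length $t\tau$ and one shorter block. We have $\mathsf E\Lambda_j^{-1}=1$ and $\mathsf E\Lambda_j\le\mathsf E_0L_{t\tau}^2$. By Lemma 7, the variables $\log\Lambda_j$ have uniformly bounded second moments.

By (19) and independence, $(\tau/N)\sum_j\log\Lambda_j\to\mathcal D(t)/t$ in $L^2$. Letting $t\to\infty$ shows that the positive part of $(\tau/N)\log L_N-1/12$ tends to zero in mean. On the other hand, $(\tau/N)D(N)\ge\tau\alpha(P)\to1/12$. Hence $(\tau/N)\log L_N\to1/12$ in $L^1$ under $\mathsf P_1$.

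For (a), apply (6) with $\gamma=(1+\epsilon/2)\log A$, a large fixed $n$, and a sufficiently large $m=m_A$. For (b), pad the word with zeros until $N/12\tau\sim(1-\epsilon)\log A$, and apply (8) with $\gamma=(1-\epsilon/2)\log A$. ∎

## VII. Conclusion

With a noisy oscillator, energy alone does not determine whether a sync word can be found. For power-law oscillators, the energy rule returns at high power, while the trade-off at low power is set by the long-term frequency noise. Under random-walk frequency noise, the condition is $NP^4>12\kappa\log A$ to first order. For $H>1$, a sufficiently weak sync word cannot be located reliably at any length.

Two questions remain open. At $H=1$ our bounds prove positivity, but they do not match. For $H>1$ and $P_0<P<P_c$, we rule out words of length $O(\log A)$, but not longer ones. The model also lets the frequency wander without bound, so an oscillator confined to a finite band needs a separate analysis.
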